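# Overfitting that weight decay cannot remove in multilayer perceptrons with ReLU hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weight decay is the usual remedy for the overfitting caused by redundant hidden units. We show that it can fail at every strength, even when the true regression function has two units. We consider global minimizers of the penalized sum of square errors for ReLU multilayer perceptrons (MLP). The noise is Gaussian, and the inputs in $\mathbb R^d$ have a density with at most Gaussian tails that is bounded below on a cube. Overfitting is $n$ times the larger of the gain in training error and the loss in test error.

Let the target be $|x_1|+\kappa$, with $0<\kappa\le 1/20$, and let all parameters be penalized. For any fixed depth and $r\ge3$ redundant units in the first layer, the overfitting is at least of order $r\log(1+n^{d/(4d+9)}/r)$. This holds with probability tending to one, simultaneously for all strengths and widths. For a fixed architecture, the resulting order $\log n$ is exact. For one wide hidden layer, the order $n^{d/(4d+9)}$ is exact up to logarithms. With unpenalized biases, one hidden layer and $d\ge2$, the same lower bound holds for another family of targets. For inputs uniform on a ball, that family contains an open set of two-unit networks.

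*Keywords:* regression models, loss of identifiability, deep neural networks, ReLU functions, weight decay, lower bounds

## 1. Introduction

An MLP is rarely fitted with the smallest architecture that could represent the data. One takes a larger network and penalizes its weights, hoping that the superfluous units will do no harm. This paper measures the harm that remains after the best choice of the penalty.

We observe $n$ independent copies $(X_t,Y_t)$ of
$$Y=f_0(X)+\varepsilon,\qquad X\in\mathbb R^d,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }X, \tag{1}$$
with $\sigma>0$. Given a penalty $\Omega$ and a strength $\lambda>0$, let $\hat\theta$ be any global minimizer of
$$\sum_{t=1}^n(Y_t-f_\theta(X_t))^2+\lambda\,\Omega(\theta). \tag{2}$$
Write $P$ for the law of $X$ and $\|\cdot\|_2$ for the norm of $L^2(P)$. A model is compared with the truth, on the training set and on new data, by
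$$\Delta(\theta)=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\sum_{t=1}^n(Y_t-f_\theta(X_t))^2,\qquad \mathcal E(\theta)=n\|f_\theta-f_0\|_2^2 .$$
A huge penalty makes $\Delta(\hat\theta)$ negative at the expense of $\mathcal E(\hat\theta)$, so both must be counted. We call
$$\mathcal O(\theta)=\max\{\Delta(\theta),\mathcal E(\theta)\}$$
the overfitting. For least squares in a regular model, it is bounded in probability.

*Known results for MLP with small weights*

With two redundant sigmoid units and unrestricted weights, $\Delta$ grows at least like $\log n$ (Fukumizu [6]). Hagiwara and Fukumizu [7] connect this growth to the size of the weights, and Rynkiewicz [13] proves that it disappears on a compact parameter set.

Our starting point is Rynkiewicz [14]. That paper states that $\Delta$ is bounded in probability for deep ReLU networks when the parameter set is compact and the set of functions is convex. It also offers the link between weight size and overfitting as the reason why weight decay works. We ask whether weight decay does deliver bounded overfitting.

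For one hidden layer, Parhi and Nowak [12] and Yang and Zhou [18] obtain the test error $n^{-(d+3)/(2d+3)}$, up to logarithms, over a ball of networks. The matching minimax lower bound says nothing about a fixed small network. For such targets, the results we know are positive. Akiyama and Suzuki [1] obtain a parameter error linear in the penalty for noiseless data and orthogonal units. In [2] they obtain a nearly parametric rate when the fitted width is the true one. Lower bounds valid for every strength are known for the Lasso, on designs built for that purpose [4, 19].

We prove such a bound for ReLU networks of any depth, with ordinary inputs such as Gaussian ones. Put
$$N=n^{\frac d{4d+9}},\qquad \lambda_*=n^{\frac{2d+3}{4d+9}},\qquad M=\frac{\min(\lambda,n)^{3/2}}{\sqrt n}. \tag{3}$$
Thus $M=N$ when $\lambda=\lambda_*$. For the targets of Section 3, and $r\ge3$ redundant units in the first layer, we show that
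$$\mathcal O(\hat\theta)\ \ge\ c\left(r\log\Big(1+\frac Nr\Big)+M\right)\qquad\text{for all }\lambda>0 .$$

The cause is the identity
$$(x_1+\tau)_++(-x_1+\tau)_++(\kappa-\tau)=|x_1|+\kappa+(\tau-|x_1|)_+ . \tag{4}$$
Making two opposite units overlap by $\tau$ saves an amount of penalty of order $\tau$, while the square error is only of order $\tau^3$. Weight decay therefore damages the target once $\lambda$ exceeds $n^{1/3}$. But redundant units keep fitting the noise until $\lambda$ is nearly $\sqrt n$.

Section 2 gives a general lower bound for penalized regression, and Section 3 applies it to MLP. Section 4 gives matching upper bounds. The longer proofs are in the appendix.

## 2. A lower bound for penalized regression models

We use the following notation.

- $h_\theta=f_\theta-f_0$.
- $\langle g,g'\rangle=\sum_tg(X_t)g'(X_t)$, $|g|_n^2=\langle g,g\rangle$ and $\langle\varepsilon,g\rangle=\sum_t\varepsilon_tg(X_t)$. Hence $\Delta(\theta)=2\langle\varepsilon,h_\theta\rangle-|h_\theta|_n^2$.
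- $|\cdot|$ is the Euclidean norm, and $z=(x,1)\in\mathbb R^{d+1}$.

In this section the sample is fixed. The assumptions involve numbers $Q\ge0$, $C_0\ge1$, $0<\tau_0\le1$, $\nu\ge0$ and $0<V\le n$.

**B-1** Every $\theta$ satisfies $\Omega(\theta)\ge Q-C_0\|h_\theta\|_2^{2/3}$.

**B-2** For each $\tau\in(0,\tau_0]$ with $n\tau^3\ge\nu$, some $\theta$ satisfies $\Omega(\theta)\le Q-\tau/C_0$ and $\Delta(\theta)\ge-C_0n\tau^3$.

**B-3** Some $\theta$ satisfies $\Delta(\theta)\ge V/C_0$ and $\Omega(\theta)\le Q+C_0(V/n)^{1/3}$.

Here $Q$ is the penalty needed to represent $f_0$. Assumption **B-2** describes the saving seen in (4), and **B-1** says that no better saving exists. Assumption **B-3** says that an amount $V$ of noise can be fitted cheaply.

Since $\hat\theta$ minimizes (2), it attains
$$\mathcal G=\max_\theta\big\{\Delta(\theta)-\lambda(\Omega(\theta)-Q)\big\}.$$

**Lemma 2.1.** *Let $\lambda\le n$ and $a=\min\{\tau_0,1/(2C_0)\}$. Under* **B-1**, **B-2** *and* **B-3**,
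$$\frac V{C_0}-C_0M^{2/3}V^{1/3}\ \le\ \mathcal G\ \le\ \Delta(\hat\theta)+C_0M^{2/3}\mathcal E(\hat\theta)^{1/3}.$$
*If $a^3M\ge\nu$, then also $\mathcal G\ge aM/(2C_0)$.*

*Proof.* Since $\lambda n^{-1/3}=M^{2/3}$, the first two bounds follow from **B-3** and **B-1**. For the last, take $\tau=a\sqrt{\lambda/n}$ in **B-2**. This gives $\mathcal G\ge(a/C_0-C_0a^3)M$. ∎

**Theorem 2.2.** *There is $c>0$, depending only on $C_0$ and $\tau_0$, with the following property. If* **B-1**, **B-2** *and* **B-3** *hold and $\nu\le cV$, then $\mathcal O(\hat\theta)\ge c(V+M)$ for every $\lambda>0$ and every minimizer $\hat\theta$.*

*Proof.* Let $\eta=(2C_0^2)^{-3/2}$, suppose $\nu\le\eta a^3V$, and write $\mathcal O=\mathcal O(\hat\theta)$.

First let $\lambda\le n$. If $M\le\eta V$, Lemma 2.1 gives $\mathcal G\ge V/(2C_0)$. Otherwise it gives $\mathcal G\ge aM/(2C_0)$. In both cases
$$c'(V+M)\le\mathcal G\le\mathcal O+C_0(V+M)^{2/3}\mathcal O^{1/3},$$
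which bounds $\mathcal O/(V+M)$ from below.

Now let $\lambda>n$. Comparing $\hat\theta$ with the parameter given by **B-2** for $\tau=a$ yields $\mathcal O+C_0\lambda(\mathcal O/n)^{1/3}\ge a\lambda/(2C_0)$. Dividing by $\lambda$ bounds $\mathcal O/n$ from below, and $V+M\le2n$. ∎

## 3. Application to MLP models

An MLP with $L$ hidden layers, of widths $m_1,\dots,m_L\ge1$, computes
$$y_0=x,\qquad y_l=(W_ly_{l-1}+b_l)_+\quad(1\le l\le L),\qquad f_\theta(x)=W_{L+1}y_L+b_{L+1}.$$
The vector $\theta$ collects all the $W_l$ and $b_l$. We assume **H-1** and one of **H-2A**, **H-2B**.

**H-1**: $X$ has a density $p$ that is bounded away from zero on $[-3,3]^d$, and $p(x)\le Ce^{-|x|^2/C}$ for some $C$.

**H-2A** (all parameters penalized): $L\ge1$, $d\ge1$, $\Omega(\theta)=|\theta|^2$, and $f_0(x)=|x_1|+\kappa$ with $0<\kappa\le1/20$. We set $r=m_1-2$.

**H-2B** (biases not penalized): $L=1$, $d\ge2$, $\Omega(\theta)=\|W_1\|_F^2+\|W_2\|_F^2$, and
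$$f_0(x)=\alpha(x_1)_++\alpha'(-x_1)_++\kappa x_2+\mu,\qquad\alpha,\alpha',\kappa>0,\quad\mu\in\mathbb R.$$
We set $r=m_1-3$.

Minimizers of (2) exist in both cases. Under **H-2B**, a very large hidden bias can be reduced at the price of a constant on the sample, which the output bias absorbs.

From now on, $c$ and $C$ are positive constants that may depend on $d,L,p,\sigma,f_0$, but not on $n$, $\lambda$ or the widths. "With high probability" means on an event that does not depend on $\lambda$ or the widths and whose probability tends to one.

Under **H-1**, the image of the measure $|z|^4p(x)\,dx$ by $x\mapsto z/|z|$ has a bounded density on the sphere. Hence
$$P\big(|z|^4\,\mathbf 1\{|u\cdot z|\le s|z|\}\big)\le Cs\qquad(|u|=1,\ s>0). \tag{5}$$

*The penalty near the target*

Under **H-2A**, attach to nonnegative numbers $A_1,\dots,A_{L+1}$ and $B_2,\dots,B_{L+1}$ the quantities
$$\Pi=\prod_lA_l,\qquad\beta=\sum_{l\ge2}B_l\prod_{j>l}A_j ,$$
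and define
$$Q=\min\Big\{\sum_lA_l^2+\sum_lB_l^2:\ \Pi=2,\ \beta=\kappa\Big\}. \tag{6}$$
Taking equal $A_l$, and $B_{L+1}=\kappa$ as the only nonzero $B_l$, shows that $Q\le(L+1)4^{1/(L+1)}+\kappa^2\le L+3+\kappa^2$. Under **H-2B**, define $Q=2(\alpha+\alpha'+\kappa)$.

The next lemma is the main step. It is proved in the appendix.

**Lemma 3.1.** *Under* **H-1** *and either* **H-2A** *or* **H-2B**, *assumption* **B-1** *holds with a constant independent of the widths. Under* **H-2A**, *if $\Omega(\theta)\le L+3.01$, then*
$$\Omega(\theta)-Q\ \ge\ \tfrac1{25}(\Pi(\theta)-2)_+-C\|h_\theta\|_2^{2/3}, \tag{7}$$
*where $\Pi(\theta)=\|(W_1,b_1)\|_F\prod_{l\ge2}\|W_l\|_F$.*

We now describe the networks to be compared with $\hat\theta$. Under **H-2A**, fix a minimizer $(A,B)$ in (6). Each $B_l$ is proportional to $\prod_{j>l}A_j$, so it is positive. Given $F(x)=\sum_ia_i(v_i\cdot z)_+$ with $|v_i|=1$, build the following *chain network*.

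- Unit $i$ of the first layer has incoming vector $A_1\sqrt{|a_i|/2}\;v_i$ and outgoing weight $\operatorname{sign}(a_i)A_2\sqrt{|a_i|/2}$.
- Each layer $l\ge2$ uses a single unit with bias $B_l$. For $l\ge3$ its incoming weight is $A_l$.
- All other parameters are zero.

If $F\ge-2B_2/(A_1A_2)$, no later ReLU truncates its argument, and
$$f_\theta=F+\kappa,\qquad\Omega(\theta)=Q+\tfrac12(A_1^2+A_2^2)\Big(\sum_i|a_i|-2\Big). \tag{8}$$
In particular $f_0$ is realized with penalty $Q$, so $\mathcal G\ge0$.

Under **H-2B**, a term $a(w\cdot x+b)_+$ is realized with penalty $2|a||w|$. On the sample, $x_2=(x_2+b)_+-b$ for large $b$. So three units with total penalty $Q$ reproduce $f_0$ on the sample.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, and for $r\ge0$,* **B-2** *holds with high probability, with $\nu=8\sqrt{\log n}$.*

*Proof.* Under **H-2A**, take the chain network for $F=(x_1+\tau)_++(-x_1+\tau)_+$, and multiply every $B_l$ by $1-\tau/\kappa$. For small $\tau$ its penalty is at most $Q+C\tau^2-c\tau$. By (4), its error is $h_\tau=(\tau-|x_1|)_+$.

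Under **H-2B**, realize on the sample the function
$$f_0+h_\tau=(\alpha x_1+\tau x_2)_++(-\alpha'x_1+\tau x_2)_++(\kappa-\tau)x_2+\mu .$$
Its penalty is at most $Q+C\tau^2-2\tau$.

In both cases $|h_\tau|\le C\tau|z|\,\mathbf 1\{|x_1|\le C\tau|z|\}$. By (5), $Ph_\tau^2\le C\tau^3$ and $Ph_\tau^4\le C\tau^5$. Chebyshev's inequality gives $|h_\tau|_n^2\le Cn\tau^3$ and $|\langle\varepsilon,h_\tau\rangle|\le n\tau^3$, except with probability $C/(n\tau^3)$. Over dyadic $\tau$ with $n\tau^3\ge\sqrt{\log n}$, these probabilities sum to $o(1)$. Any other $\tau$ is rounded down to a dyadic one. ∎

*Fitting the noise with redundant units*

We use thin ridge functions with vanishing moments. Their near orthogonality is the idea behind the entropy lower bounds of Siegel and Xu [15]. The version needed here is proved in the appendix.

**Proposition 1.** *Assume* **H-1**, *and let $\delta=\delta_n\to0$ with $\delta^{-d}\le n^{1/4}$. There are $J\asymp\delta^{-d}$ functions $\psi_i$ with $\sup|\psi_i|\le C\delta^{-1/2}$ and $P(|z|^2\psi_i^2)\le C$. Each is a sum of $d+2$ terms $a(v\cdot z)_+$ with $|a||v|\le C\delta^{-3/2}$. With high probability:*

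1. *For all $\gamma\in\mathbb R^J$, $\|\sum_i\gamma_i\psi_i\|_2^2\le C|\gamma|^2$ and $|\sum_i\gamma_i\psi_i|_n^2\le Cn|\gamma|^2$.*
2. *Put $S_i=\langle\varepsilon,\psi_i\rangle/\sqrt n$. For each $1\le q\le J$, the $q$ largest $|S_i|$ sum to at least $cq\sqrt{\log(eJ/q)}$.*

**Theorem 3.3.** *Assume* **H-1** *and either* **H-2A** *or* **H-2B**. *With high probability, for all widths with $r\ge3$, all $\lambda>0$ and all minimizers of (2),*
$$\mathcal O(\hat\theta)\ \ge\ c\left(r\log\Big(1+\frac{n^{d/(4d+9)}}r\Big)+\frac{\min(\lambda,n)^{3/2}}{\sqrt n}\right).$$

*Proof.* Let $V=r\log(1+N/r)$, so that $c\log n\le V\le N$. By Theorem 2.2 and the two lemmas, it remains to check **B-3**.

Take $\delta=n^{-1/(4d+9)}$, for which $\delta^{-d}=N$ and $\sqrt{n\delta^3}=\lambda_*$. If $r\ge d+2$, use Proposition 1 with $q=\min\{\lfloor r/(d+2)\rfloor,J\}$. If $3\le r<d+2$, use it in dimension one, for the first coordinate of $X$, with $q=1$. In both cases $q\log(eJ/q)\asymp V$.

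Let $I$ index the $q$ largest $|S_i|$, and put
$$g=\frac{\gamma}{\sqrt n}\sum_{i\in I}\operatorname{sign}(S_i)\psi_i,\qquad\gamma=c_1\sqrt{\log(eJ/q)}.$$
For a small constant $c_1$, Proposition 1 gives $2\langle\varepsilon,g\rangle-|g|_n^2\ge cV$.

The function $g$ uses at most $r$ units. Since $\lambda_*=N^{2/3}n^{1/3}$ and $V\le N$, their total size is
$$\sum|a||v|\le C\gamma q/\lambda_*\le CV/\lambda_*\le C(V/n)^{1/3}.$$
Also $\sup|g|\le CN/\lambda_*\to0$. Under **H-2A**, apply (8) to $F=|x_1|+g$. Under **H-2B**, add the units of $g$ to the three that reproduce $f_0$. This proves **B-3**. ∎

Because the event does not depend on $\lambda$, the theorem covers cross-validation and every other data-driven choice of the strength. The network built in the proof has penalty $Q+o(1)$. Under **H-2A**, it therefore also shows that the conclusion of [14, Theorem 3.2] does not extend to a large ball of parameters.

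The targets in **H-2B** are not exceptional. Let $X$ be uniform on the centered ball of radius $4\sqrt d$. Take a two-unit network whose second unit is strictly active on this ball. There it equals $a(w\cdot x+b)_++w'\cdot x$ plus a constant, with $|w|=1$. Suppose that $|b|<1$, that $-a<w'\cdot w<0$, and that $w'$ is not parallel to $w$. A rigid motion of the input then gives **H-1** and **H-2B**, and it leaves the penalty unchanged. These conditions define a nonempty open set of two-unit networks.

## 4. Sharpness of the bound

Throughout this section we assume **H-1**, **H-2A** and $r\ge3$. Both theorems are proved in the appendix.

*Fixed architectures.* This is the framework of [14]. Here the constants and events may depend on the widths.

**Theorem 4.1.** *Fix an architecture of any depth. Uniformly over $\log n\le\lambda\le n$ and over minimizers,*
$$\mathcal O(\hat\theta)=O_P(\log n+M).$$
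*Moreover, with high probability, $\mathcal E(\hat\theta)\ge cM$ for all such $\lambda$ with $M\ge C\log n$.*

With Theorem 3.3, this determines the order of the overfitting over that whole range of $\lambda$. For instance, $\lambda=\sqrt n$ gives an excess test error of exact order $n^{-3/4}$.

*One wide hidden layer.* In this case the lower bound also holds for the estimation error alone.

**Theorem 4.2.** *Let $L=1$. With high probability, the following hold for all minimizers.*

1. *For every width and $\lambda_*\log^3n\le\lambda\le n$, we have $\Delta(\hat\theta)\le-cM$, and both $\mathcal E(\hat\theta)$ and $|h_{\hat\theta}|_n^2$ lie in $[cM,CM]$.*
2. *For $m_1\ge n$ and every $\lambda>0$, we have $|h_{\hat\theta}|_n^2\ge cN/\log^{3d}n$. If moreover $|\hat\theta|^2\le N^{1/3}$, then $\mathcal E(\hat\theta)\ge cN/\log^{3d}n$.*

Thus the best in-sample mean square error of a wide network on this two-unit target is $n^{-1+d/(4d+9)}$, up to logarithms. Table 1 collects the results.

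Table 1: Order of the overfitting under **H-2A**

| Architecture | Minimum over $\lambda$ | Reached at | At $\lambda=\sqrt n$ |
|---|---|---|---|
| Fixed, any depth, $r\ge3$ | $\log n$ | $\log n\le\lambda\le n^{1/3}$ | $n^{1/4}$ |
| One hidden layer, $r\ge N$ | between $N$ and $N\log^{9/2}n$ | $\lambda=\lambda_*\log^3n$, up to logarithms | $n^{1/4}$ |

## 5. Conclusion

For the targets studied here, a penalty strong enough to silence the redundant units also blunts a kink of the true function. No strength keeps the overfitting bounded, and in wide networks the best compromise costs a power of $n$.

The results concern global minimizers, with fixed input dimension and depth. We do not know whether the exponent $d/(4d+9)$ remains exact for wide networks with several hidden layers, or under **H-2B**. For very weak penalties with large fitted weights, we have not bounded the test error alone from below.

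## Appendix

## 6. Proof of lemma 3.1

We bound the penalty from below by linear functionals of the network. This is the method of dual certificates [5], used for one ReLU layer in [1, 20]. The comparison between products of weights and Frobenius norms goes back to [10]. The function $|x_1|+x_2$ is used in [11] to show that a linear part can add to the cost of an exact representation.

Write $x=(x_1,\xi)$, and let
$$e(h)=\int_{[-3,3]^{d-1}}\max_{|x_1|\le3}|h(x_1,\xi)|\,d\xi ,$$
with no integral if $d=1$. Suppose $h$ is $C$-Lipschitz. If its maximum modulus on a segment is $m$, then $|h|\ge m/2$ on a subsegment of length $\min\{3,m/(2C)\}$. So $m\le C(I^{1/3}+I^{1/2})$, where $I$ is the integral of $h^2$ on the segment. Jensen's inequality and **H-1** give
$$e(h)\le C\big(\|h\|_2^{2/3}+\|h\|_2\big). \tag{9}$$

*Case* **H-2A**. Let $A_1=\|(W_1,b_1)\|_F$, and let $A_l=\|W_l\|_F$ and $B_l=|b_l|$ for $l\ge2$. These numbers define $\Pi$ and $\beta$. We claim that, for $f=f_\theta$, any $\xi$, and $s=\sqrt{1+|\xi|^2}$,
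$$f(s,\xi)+f(-s,\xi)-f(0,\xi)\le s\Pi+\beta, \tag{10}$$
$$f(s,\xi)+f(-s,\xi)-2f(0,\xi)\le s\Pi. \tag{11}$$

Denote entrywise positive and negative parts by the superscripts $\pm$. Starting from $u_1=\bar u_1=y_1$, define
$$u_l=W_l^+u_{l-1}+b_l^+,\qquad\bar u_l=(W_l^++W_l^-)\bar u_{l-1}+b_l^++b_l^- .$$
With $y_{L+1}=f$, induction gives $2u_l-\bar u_l\le y_l\le u_l\le\bar u_l$ entrywise. The upper bounds use $y_{l-1}\ge0$ and $u_l\ge0$. The lower bound follows from
$$y_l\ge W_ly_{l-1}+b_l\ge W_l^+(2u_{l-1}-\bar u_{l-1})-W_l^-\bar u_{l-1}+b_l=2u_l-\bar u_l .$$

Let $v_i$ be the rows of $(W_1,b_1)$, and let $\phi_i(x_1)=(v_i\cdot(x_1,\xi,1))_+$. Then
$$u_{L+1}=\sum_ip_i\phi_i+\beta',\qquad \bar u_{L+1}=\sum_i\bar p_i\phi_i+\bar\beta,\qquad 0\le p_i\le\bar p_i .$$
The Cauchy–Schwarz inequality gives $\sum_i\bar p_i|v_i|\le\Pi$ and $\bar\beta\le\beta$. Use the upper bound on $f$ at $\pm s$ and the lower bound at $0$. The left side of (10) is then at most
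$$\sum_ip_i\big[\phi_i(s)+\phi_i(-s)-2\phi_i(0)\big]+\sum_i\bar p_i\phi_i(0)+\bar\beta\ \le\ \sum_i\bar p_i\big[\phi_i(s)+\phi_i(-s)-\phi_i(0)\big]+\beta ,$$
because each $\phi_i$ is convex. For real $a,b$ we have $(b+a)_++(b-a)_+-b_+\le\max(|a|,|b|)$. So the last bracket is at most $s|v_i|$, which proves (10).

For almost every $x_1$, the derivative $\partial_1f(x_1,\xi)$ is the sum, over the active paths from the first input to the output, of the products of their weights. Two of its values therefore differ by at most $\sum_i\bar p_i|v_i|\le\Pi$. Integration gives (11).

Now assume $\Omega(\theta)\le L+3.01$. Then $h_\theta$ is $C$-Lipschitz and $\|h_\theta\|_2\le C$. By (9), some $\xi$ with $|\xi|\le1$ satisfies
$$e_0:=\max_{|x_1|\le3}|h_\theta(x_1,\xi)|\le C\|h_\theta\|_2^{2/3}.$$
If $e_0>1/4$, then (7) holds with a large constant. Otherwise (10) and (11) give
$$\kappa-\beta\le\sqrt2\,(\Pi-2)_++3e_0,\qquad\Pi\ge2-4e_0\ge1 .$$
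Let $\Pi'=\Pi/A_1$. Then $\Pi'\ge c$, and the inequality of arithmetic and geometric means gives $\Pi'^2\le(1+3.01/L)^L\le21$.

We make $(A,B)$ admissible in (6) by two changes.

- Replace $A_1$ by $2/\Pi'$. This leaves $\beta$ unchanged, and changes the sum of squares by
$$(4-\Pi^2)/\Pi'^2\le-\tfrac4{21}(\Pi-2)_++Ce_0 .$$
- If $\beta\ge\kappa$, scale down the $B_l$. Otherwise add $\kappa-\beta$ to $B_{L+1}$. Since $B_{L+1}\le\beta$, this adds at most $2\kappa(\kappa-\beta)$ to the sum of squares.

Consequently
$$Q\le\Omega(\theta)-\Big(\frac4{21}-2\sqrt2\,\kappa\Big)(\Pi-2)_++Ce_0 .$$
For $\kappa\le1/20$ the coefficient exceeds $1/25$, so (7) holds. If $\Omega(\theta)>L+3.01$, then $\Omega(\theta)>Q$ and **B-1** is immediate.

*Case* **H-2B**. Let $\xi=(\xi_2,\dots,\xi_d)$ be random, with $\xi_2=U+U'$. Here $U,U',\xi_3,\dots,\xi_d$ are independent and uniform on $[-1,1]$. Put
$$\ell(f)=E\Big[2\big(f(\tfrac12,\xi)+f(-\tfrac12,\xi)-2f(0,\xi)\big)+\partial_2f(0,\xi)\Big].$$
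Then $\ell(1)=0$ and $\ell(f_0)=Q/2$. The density of $\xi_2$ is Lipschitz with compact support, so integration by parts gives $|\ell(h)|\le Ce(h)$.

Consider a unit $(w\cdot x+b)_+$. The derivative term has modulus at most $|w_2|$. The second difference term equals $(|w_1|-2|b+w\cdot(0,\xi)|)_+$, and its mean over $U$ is at most $\frac12\int_{-1}^1(|w_1|-2|w_2u|)_+\,du$.

- If $2|w_2|\le|w_1|$, this bound is $|w_1|-|w_2|$, so $|\ell|\le|w_1|$.
- Otherwise it is $w_1^2/(4|w_2|)$, so $\ell^2\le w_2^2+\frac34w_1^2$.

In both cases $|\ell|\le|w|$. For $f_\theta=\sum_ia_i(w^{(i)}\cdot x+b^{(i)})_++b_2$, it follows that
$$\Omega(\theta)\ge2\sum_i|a_i||w^{(i)}|\ge2\ell(f_\theta)\ge Q-Ce(h_\theta).$$
We may assume $\Omega(\theta)\le Q$ and $\|h_\theta\|_2\le1$, since **B-1** is otherwise immediate. Then $h_\theta$ is $C$-Lipschitz, and (9) concludes. ∎

## 7. Proof of proposition 1

Let $\psi(t)=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}k(t-k)_+$. It is supported in $[0,d+1]$, and $|\hat\psi(t)|=|2\sin(t/2)|^{d+1}/t^2$. Take the functions
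$$\psi_{\omega,j}(x)=\delta^{-1/2}\psi(\omega\cdot x/\delta-j),\qquad j\in\mathbb Z,\quad |j|\le1/\delta ,$$
where $\omega$ runs over a $\delta$-separated set of unit vectors of cardinality $\asymp\delta^{1-d}$. The bounds on their size follow from the definition and **H-1**, and so does $\|\psi_{\omega,j}\|_2\ge c$.

*The bound in $L^2(P)$.* Choose a Gaussian function $\chi$ with $p\le C\chi^2$. Write $F=\sum\gamma_{\omega,j}\psi_{\omega,j}=\sum_\omega F_\omega(\omega\cdot x)$. Then
$$\widehat{\chi F}(y)=\frac1{2\pi}\sum_\omega\int\hat\chi(y-s\omega)\hat F_\omega(s)\,ds .$$
Let $m(s)=\min(1,\delta|s|)^{d-1}$. A unit ball at distance $\rho$ from the origin meets at most $C\big(1+(\delta(1+\rho))^{1-d}\big)$ of the lines $\mathbb R\omega$. On that ball, $m\le C\min(1,\delta(1+\rho))^{d-1}$. Therefore
$$\sup_y\sum_\omega\int|\hat\chi(y-s\omega)|\,m(s)\,ds\le C .$$
The Cauchy–Schwarz inequality and Plancherel's formula give
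$$\|F\|_2^2\le C\sum_\omega\int\frac{|\hat F_\omega(s)|^2}{m(s)}\,ds=C\sum_\omega\int\frac{|\hat\psi(t)|^2}{\min(1,|t|)^{d-1}}\Big|\sum_j\gamma_{\omega,j}e^{-ijt}\Big|^2dt .$$
The last fraction is at most $C\min(1,t^{-4})$. Parseval's formula on each period yields $\|F\|_2^2\le C|\gamma|^2$.

*The bound on the sample.* Let $\Gamma_{ij}=\langle\psi_i,\psi_j\rangle/n$. The matrix $n\Gamma$ is a sum of $n$ independent positive semidefinite matrices of norm at most $\sup_x\sum_i\psi_i(x)^2\le CJ$. The norm of its mean lies between $cn$ and $Cn$. The matrix Chernoff inequality [16, Theorem 1.1] gives $\|\Gamma\|\le C$, and the scalar one gives $\min_i\Gamma_{ii}\ge c_2>0$. Both hold except with probability $2Je^{-cn/J}=o(1)$. This proves item 1.

*The largest scores.* Condition on such inputs. The vector $S$ is Gaussian with covariance $\sigma^2\Gamma$. Since $\sum_j\Gamma_{ij}^2\le C$, each $i$ has a bounded number of indices $j$ with $|\Gamma_{ij}|>c_2/2$. Any block of $k$ indices thus contains at least $ck$ indices whose pairwise differences $S_i-S_j$ have variance at least $c_2\sigma^2$.

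By Sudakov's inequality [3, Theorem 13.4], the maximum of $|S_i|$ over the block has mean at least $c\sqrt{\log(ek)}$. For bounded $k$, this follows instead from $E|S_i|\ge c$. Using $q$ disjoint blocks of size $\lfloor J/q\rfloor$, the sum in item 2 has mean at least $cq\sqrt{\log(eJ/q)}$.

This sum is a $C\sqrt q$-Lipschitz function of the noise. By Gaussian concentration [3, Theorem 5.6], it falls below half its mean with probability at most $e^{-cq\log(eJ/q)}$. The sum of these probabilities over $q$ tends to zero by dominated convergence. ∎

## 8. Proof of theorem 4.1

Here and in the next section, $K=C\sqrt{\log n}$ is chosen so that $P(|z|^2\mathbf 1\{|z|>K\})\le n^{-2}$. With high probability, all sample points have $|z|\le K$, and $\sum_t\varepsilon_t^2\le2\sigma^2n$. Since $\mathcal G\ge0$ and $\lambda\ge1$, we then have $|\hat\theta|^2\le Cn$.

On this ball, $\theta\mapsto h_\theta$ is $n^C$-Lipschitz for $|\cdot|_n$. Its image has a $1/n$-net of cardinality $n^C$. For each fixed $h$, conditionally on the inputs,
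$$\Pr\big(2\langle\varepsilon,h\rangle-|h|_n^2/4>u\big)\le e^{-u/(8\sigma^2)}.$$
A union bound gives, with high probability,
$$\lambda(\Omega(\hat\theta)-Q)\le\Delta(\hat\theta)\le C\log n-\tfrac12|h_{\hat\theta}|_n^2 . \tag{12}$$
In particular $\Omega(\hat\theta)\le C$ when $\lambda\ge\log n$.

We next show that, uniformly over $\Omega(\theta)\le C$,
$$\mathcal E(\theta)\le C|h_\theta|_n^2+O_P(\log n). \tag{13}$$
The region $|z|>K$ contributes $o(1)$, so we work on $|z|\le K$. There $|h_\theta|\le u_0:=CK$. Let $u_j=2^{-j}u_0$. The functions $h_\theta$ have a uniform $u_j/4$-net of cardinality at most $C^{j+1}$.

For $g$ in this net, let $n_g$ count the sample points in $D_g=\{|g|>u_j/2\}$. Since $E\exp(nP(D_g)/2-n_g)\le1$, the variable $U_j=\max_g(nP(D_g)-2n_g)_+$ has mean at most $C(j+1)$. If $g$ is within $u_j/4$ of $h$, then $\{|h|>u_j\}\subset D_g\subset\{|h|>u_j/4\}$. Moreover
$$h^2\le4\sum_ju_j^2\,\mathbf 1\{|h|>u_j\},\qquad\sum_ju_j^2\,\mathbf 1\{|h|>u_j/4\}\le Ch^2 .$$
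This proves (13), with a remainder $4\sum_ju_j^2U_j$ of mean $O(K^2)$.

Combining (12), (13) and **B-1** gives $\mathcal E(\hat\theta)\le O_P(\log n)+CM^{2/3}\mathcal E(\hat\theta)^{1/3}$, and the upper bound follows. Finally, for $M\ge C\log n$, Lemma 2.1 and (12) give $cM\le C'\log n+C_0M^{2/3}\mathcal E(\hat\theta)^{1/3}$. For $C$ large, this proves the lower bound. ∎

## 9. Proof of theorem 4.2

Write $f_\theta=\sum_ia_i(v_i\cdot z)_++b_2$. Let $D(v)$ be the norm of $v$ with its first coordinate removed, and put
$$T(\theta)=\sum_i|a_i|D(v_i)\le\Pi(\theta)\le\Omega(\theta)/2 .$$

*Step 1: the penalty controls $T$.* Average $f(1,\xi)+f(-1,\xi)-2f(0,\xi)$ over $|\xi|\le1$. For $f=(v\cdot z)_+$ with $v=(w_1,w',b)$ and $|v|=1$, the result is the mean of $(|w_1|-|b+w'\cdot\xi|)_+$. This quantity is at most $1-|b+w'\cdot\xi|/\sqrt2$. By equivalence of norms, its mean lies in $[0,1-cD(v)]$.

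Summing over the units gives $2-Ce(h_\theta)\le\Pi(\theta)-cT(\theta)$. By (7) and (9),
$$\Omega(\theta)-Q\ge cT(\theta)-C\|h_\theta\|_2^{2/3}\qquad\text{if }\Omega(\theta)\le4.01. \tag{14}$$

*Step 2: the noise term.* Let $\tilde h=h\,\mathbf 1\{|z|\le K\}$. Let $\zeta$ be the noise, or a vector of random signs independent of the inputs. We show that, with probability at least $1-1/n$, for all widths and all $\theta$,
$$|\langle\zeta,\tilde h_\theta\rangle|\le C\sqrt{\log n}\,\big(\sqrt N\,|\tilde h_\theta|_n+\lambda_*T(\theta)\big). \tag{15}$$

As in [15], we linearize the units on small cells of the unit sphere. Our cells shrink near the directions $\pm e_1$ of the true units. Let $\delta=n^{-1/(4d+9)}$.

- The set $D<\delta^3$ forms two cells, with centers $\pm e_1$.
- For $D_j=2^j\delta^3\le1$, the band $D_j\le D<2D_j$ is divided into at most $CD_j^{d/3}\delta^{-d}$ cells of radius $s_j=\delta D_j^{2/3}$.

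There are at most $CN$ cells. For $v$ in a cell with center $u$, write
$$(v\cdot z)_+=(v\cdot z)\mathbf 1\{u\cdot z>0\}+D(v)\rho_v ,$$
with $\rho_v=0$ if $D(v)=0$. The remainder satisfies
$$D(v)|\rho_v|\le|v-u|\,|z|\,\mathbf 1\{|u\cdot z|\le|v-u||z|\}.$$
On a cell of band $j$, the functions $\rho_v$ thus have the envelope $F=(s_j/D_j)|z|\mathbf 1\{|u\cdot z|\le s_j|z|\}$. On the two polar cells, $|v-u|\le2D(v)$, and we take $F=2|z|\mathbf 1\{|u\cdot z|\le2\delta^3|z|\}$.

In all cases $F\le2|z|$, and $PF^2\le C\delta^3$ by (5). Chernoff's inequality gives $|\tilde F|_n\le C\lambda_*$ for all cells, except with probability $o(1/n)$.

Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the span of the sample values of the truncated functions $1$ and $z_k\mathbf 1\{u\cdot z>0\}$, over all centers $u$ and coordinates $k$. Its rank is at most $CN$, and its range contains the sample values of $\tilde f_0$. Hence
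$$|\langle\zeta,\tilde h_\theta\rangle|\le|H\zeta|\,|\tilde h_\theta|_n+T(\theta)\sup_v|\langle\zeta,(I-H)\tilde\rho_v\rangle| .$$
A union bound over an orthonormal basis gives $|H\zeta|^2\le CN\log n$, except with probability $n^{-2}$.

On each cell, the $\tilde\rho_v$ form a VC-subgraph class of bounded index. They are therefore covered by $(C/\eta)^C$ balls of radius $\eta|\tilde F|_n$ [17, Theorem 2.6.7]. Since $I-H$ is a contraction, sub-Gaussian chaining bounds the supremum over the cell by $C\lambda_*\sqrt{\log n}$, except with probability $n^{-3}$. This proves (15).

*Step 3: from the sample to new data.* Put $\Lambda=\lambda_*\log^2n$ and $E_1=N\log^3n$. By (15), with high probability, for all $\theta$,
$$\Delta(\theta)\le-\tfrac12|h_\theta|_n^2+E_1+\Lambda T(\theta). \tag{16}$$
We claim that also, with high probability,
$$\mathcal E(\theta)\le2|h_\theta|_n^2+E_1+\Lambda T(\theta)\qquad\text{if }\Omega(\theta)\le4.01. \tag{17}$$

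Let $Z\ge0$ be the supremum of $n\|\tilde h_\theta\|_2^2-2|\tilde h_\theta|_n^2-\Lambda T(\theta)$ over these $\theta$, for all widths. We symmetrize with an offset, as in [8]. Introduce a second sample and use $a-2b=\frac32(a-b)-\frac12(a+b)$. With random signs $\zeta$, this gives
$$EZ\le E\sup_\theta\big\{3\langle\zeta,\tilde h_\theta^2\rangle-|\tilde h_\theta|_n^2-\Lambda T(\theta)\big\}\le E\sup_\theta\big\{CK\langle\zeta,\tilde h_\theta\rangle-|\tilde h_\theta|_n^2-\Lambda T(\theta)\big\}.$$
The second inequality uses $|\tilde h_\theta|\le CK$ and the contraction principle, which remains valid with an additive term depending on $\theta$ [9].

For large $n$, the last supremum is at most $CK^2N\log n$ when (15) holds. It is always at most $CK^2n$. Thus $EZ\le CN\log^2n$. Truncation changes $\mathcal E$ by $o(1)$, so Markov's inequality gives (17).

*Step 4: strong penalties.* Let $\lambda_*\log^3n\le\lambda\le n$. Then $\Lambda=o(\lambda)$, $E_1=o(\lambda)$ and $E_1=o(M)$. From now on all quantities are evaluated at $\hat\theta$.

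By $\mathcal G\ge0$ and (16), $\lambda(\Omega-Q)\le E_1+\Lambda\Omega$. Hence $\Omega\le Q+o(1)\le4.01$. Now (14) and (16) give
$$\mathcal G+\tfrac12|h|_n^2+c\lambda T\le E_1+CM^{2/3}\mathcal E^{1/3}. \tag{18}$$
With (17), this yields $\mathcal E\le CM$. Then (18) gives $|h|_n^2\le CM$ and $\Lambda T=o(M)$.

Lemma 2.1 gives $\mathcal G\ge cM$. So (18) implies $\mathcal E\ge cM$, then (17) implies $|h|_n^2\ge cM$, and then (16) implies $\Delta\le-cM$. This proves item 1.

The training error of minimizers is nondecreasing in $\lambda$, so $\Delta\le-cn$ also for $\lambda>n$. As $\sum_t\varepsilon_t^2\le2\sigma^2n$, this forces $|h|_n^2\ge cn$. Since $\Delta<0$, Theorem 3.3 gives $\mathcal E\ge cn$. Item 2 therefore holds for all $\lambda\ge\lambda_*\log^3n$.

*Step 5: weak penalties.* Let $\lambda\le\lambda_*\log^3n$ and $m_1\ge n$. Any $n+1$ units are linearly dependent on the sample. One of them can thus be removed, by adjusting the output weights, without changing the fitted values or increasing $\sum_i|a_i||v_i|$. Hence $\hat\theta$ is optimal among networks of all widths. Adding a unit with a small coefficient cannot improve it, so
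$$|\langle\varepsilon-h,(v\cdot z)_+\rangle|\le\lambda|v|\qquad\text{for all }v.$$

Apply Proposition 1 with $\delta=n^{-1/(4d+9)}\log^3n$, so that $J\asymp N/\log^{3d}n$. Let $U_i=\langle h,\psi_i\rangle/\sqrt n$. Then
$$|U_i-S_i|\le C\lambda\delta^{-3/2}/\sqrt n\le C\log^{-3/2}n .$$
The proposition gives $|S|^2\ge cJ$ and $|U|\le C|h|_n$. Hence $|h|_n^2\ge cJ$, and also $S\cdot U\ge|S|^2/2$.

For the test error, write $U=U'+R(h)$, where
$$U_i'=\sqrt n\,P(h\psi_i),\qquad R_i(g)=\langle g,\psi_i\rangle/\sqrt n-\sqrt n\,P(g\psi_i).$$
Proposition 1 gives $|U'|^2\le C\mathcal E$.

For each $i$, the functions $(v\cdot z)_+\psi_i$ with $|v|=1$ form a VC-subgraph class, whose envelope has bounded $L^2$ norm. By [17, Theorem 2.14.1], $E\sup_vR_i((v\cdot z)_+)^2\le C$. So, with high probability, $\sup_v|R((v\cdot z)_+)|^2\le J\log n$.

Given the inputs, $S\cdot R((v\cdot z)_+)$ is then a centered Gaussian variable of variance at most $CJ\log n$. With high probability it is $n^2$-Lipschitz in $v$. A union bound over an $n^{-3}$-net bounds its modulus by $C\sqrt J\log n$, for all unit vectors $v$.

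The function $h$, including its constant term, is a combination of such units with total coefficient at most $C(1+\Omega)$. If $\Omega\le N^{1/3}$, it follows that $|S\cdot R(h)|=o(J)$. Then $S\cdot U'\ge|S|^2/4$, which gives $\mathcal E\ge cJ$. ∎
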